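# A phase transition in ε for Differentially Private ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

It is common to study private empirical risk minimization (ERM) at $\epsilon=1$ and then rescale, on the grounds that sample complexity is proportional to $1/\epsilon$. We show that this rule fails for convex ERM, by a factor polynomial in the inverse accuracy.

Take any $0<\epsilon_-<\epsilon_+$ and any $\gamma$ with $\frac1{\epsilon_+}-\frac1{e^{\epsilon_+}-1}<\gamma<1$. We construct one bounded affine loss, on an infinite-dimensional convex domain, whose minimax excess empirical loss is $O(\log(2n/\delta)/n)$ at privacy $(\epsilon_+,\delta)$. For every $\epsilon\le\epsilon_-$ with $\epsilon n\ge1$, and $\delta/\epsilon$ below a constant, it is $\Theta((\epsilon n)^{-\gamma})$. Passing from $\epsilon=1$ to $\epsilon=0.99$ can thus raise the sample complexity for error $\alpha$ from $\tilde O(1/\alpha)$ to $\Theta(\alpha^{-2.39})$.

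For $\gamma>1/2$ the loss can be made Lipschitz on a bounded subset of Hilbert space, where no $\gamma<1/2$ is possible. For such $\gamma$ and small enough $\epsilon_-$, the gap also occurs under pure DP. Conversely, for every bounded loss, polynomial decay survives a decrease of $\epsilon$, up to an additive $O(\delta)$.

## 1 Introduction

In ERM we are given a loss $\ell$, a convex domain and a dataset $\mathcal D=(z_1,\dots,z_n)$, and we minimize
$$L(\theta;\mathcal D)=\frac1n\sum_{i=1}^n\ell(\theta;z_i).$$
For a fixed loss and domain, let $R(n,\epsilon,\delta)$ be the smallest worst-case expected excess empirical loss of an $(\epsilon,\delta)$-differentially private (DP) algorithm.

Bassily et al. (2014) studied the hardest Lipschitz convex losses in dimension $p$. The paper *Tight lower bounds for Differentially Private ERM*, cited below as [TLB], treats unconstrained domains and the factor $\sqrt{\log(1/\delta)}$. These bounds depend on $n$ and $\epsilon$ only through $n\epsilon$.

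Lemma 3.1 of [TLB] makes this a general principle. It asserts that any accuracy condition with sample complexity $n^*$ at $\epsilon=1$ has sample complexity $\Theta(n^*/\epsilon)$ at smaller $\epsilon$. If so, the dependence on $\epsilon$ would be settled for every individual loss, and no lower bound could improve on rescaling.

Half of the principle is sound. Repeating each record $r$ times gives $R(n,r\epsilon,re^{r\epsilon}\delta)\le R(rn,\epsilon,\delta)$, and this is the direction needed for the lower bound of [TLB]. The other half runs the algorithm on a subsample. That improves privacy, but the output may not be accurate on the whole dataset.

A flaw in the subsampling argument does not show that every algorithm fails. We ask whether the principle itself holds for excess empirical loss, the condition to which [TLB] applies it.

### 1.1 Our contributions

It does not. Define
$$\gamma_0(\epsilon)=\frac1\epsilon-\frac1{e^\epsilon-1}\in(0,\tfrac12),\qquad \gamma_0(1)=\frac{e-2}{e-1}\approx0.418 .$$

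- **A jump in the rate (Theorem 3.5).** For any $\epsilon_-<\epsilon_+$ and $\gamma\in(\gamma_0(\epsilon_+),1)$, one bounded affine loss has rate $O(\log(2n/\delta)/n)$ at $\epsilon_+$. Its rate is $\Theta(\min(1,(\epsilon n)^{-\gamma}))$ at every $\epsilon\le\epsilon_-$, provided $\delta\le c\max(\epsilon,1/n)$. The window $(\epsilon_-,\epsilon_+)$ can be arbitrarily narrow. The slow rate can be worse than the sampling rate $n^{-1/2}$, and $\gamma_0(\epsilon_+)\to0$ as $\epsilon_+\to\infty$.
- **Euclidean geometry.** For $\gamma>1/2$ the example lives in Hilbert space, with bounded Lipschitz constant and diameter. No $\gamma<1/2$ is possible there (Proposition 5.1).
- **Pure DP (Theorem 4.1).** For $\gamma\in(1/2,1)$ and $\epsilon_-$ small enough, both rates hold with $\delta=0$, the fast one being $O(\log(2n)/n)$.
- **A converse (Theorem 5.2).** For every loss in $[0,1]$, accuracy $\alpha$ at $(\epsilon_0,\delta)$ for all sizes $m\ge n_0$ implies accuracy $O(\alpha+\delta+(n_0/\epsilon n)^c)$ at $(\epsilon,3\epsilon\delta)$. Here $\epsilon\le1$ and $c=c(\epsilon_0)>0$.

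Our results are information-theoretic, and the algorithms are not efficient.

### 1.2 Our techniques

#### 1.2.1 Approximate DP

Our hypotheses are random sets, rewarded for avoiding the data. Among exponentially many such sets, the best one avoids the data by luck. A record is then about $e^{\lambda}$ times less likely to lie in it than a fresh point is, for some $\lambda$. If $\epsilon<\lambda$, no private algorithm can match this luck. If $\epsilon>\lambda$, an exponential mechanism concentrates on the best few sets. This is the freezing transition of the random energy model (Derrida, 1981).

One family of sets is not enough, because a dataset with repeated records can unfreeze it. We use families of all sizes, with smaller rewards for larger families. We tune the rewards so that, on every dataset, an unfrozen family is outscored, apart from polynomially many exceptional sets. A margin-based mechanism finds the exceptions.

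#### 1.2.2 Pure DP

The margin-based mechanism needs $\delta>0$. When $\gamma>1/2$ and $\lambda$ is small, even a set that avoids all the data cannot rescue an unfrozen family. Two exponential mechanisms then suffice.

### 1.3 Constrained and unconstrained

We state the examples on a bounded domain $\mathcal K$. In Hilbert space, add $2G\operatorname{dist}(\theta,\mathcal K)$ to the $G$-Lipschitz affine loss. The result is convex and $3G$-Lipschitz on the whole space, and projecting onto $\mathcal K$ never increases it. So $R$ is unchanged, and the examples also cover the unconstrained setting of [TLB].

### 1.4 Related work

The scaling principle appears for counting queries in Bun et al. (2018, Lemma 2.6 of the arXiv version), who credit the subsampling half to Kasiviswanathan et al. (2011). We make no claim about counting queries. The general form is in [TLB] and in its later version, Lee et al. (2024).

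Wang et al. (2016) relate private ERM to private learnability. They reduce $\epsilon$ by subsampling algorithms that are accurate on the population, and their equivalence concerns consistency rather than rates. We know of no earlier ERM problem whose exponent in $n$ differs at two constant values of $\epsilon$.

| Article | Setting | Dependence on $\epsilon$ |
|---|---|---|
| Bassily et al. (2014), [TLB] | hardest Lipschitz convex loss | through $n\epsilon$ |
| [TLB], Lemma 3.1 | any accuracy condition | $\Theta(n^*/\epsilon)$ asserted |
| Wang et al. (2016) | fixed bounded loss | consistency is preserved |
| This paper | fixed bounded affine loss | rate can jump from $\tilde O(1/n)$ to $\Theta((\epsilon n)^{-\gamma})$ |

Table 1: What is stated about the role of $\epsilon$.

We use the exponential mechanism of McSherry and Talwar (2007). Our margin step is a variant of the mechanisms of Chaudhuri et al. (2014) and Durfee and Rogers (2019). The converse uses the Bernoulli theorem of Bednorz and Latała (2014).

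### 1.5 Roadmap

Section 2 fixes notation. Sections 3 and 4 give the examples for approximate and pure DP. Section 5 bounds how large the gap can be. Proofs are in the appendix.

## 2 Preliminary

**Definition 2.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for every event $E$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record.

**Definition 2.2 (Minimax excess empirical loss).**
$$R(n,\epsilon,\delta)=\inf_{\mathcal A}\sup_{\mathcal D}\Big(\mathbb E\,L(\mathcal A(\mathcal D);\mathcal D)-\inf_\theta L(\theta;\mathcal D)\Big),$$
where $\mathcal A$ ranges over $(\epsilon,\delta)$-DP algorithms on $n$ records.

Logarithms are natural. In Sections 3 and 4 and their proofs, constants depend only on $\epsilon_-,\epsilon_+,\gamma$.

## 3 Approximate DP

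### 3.1 Random sets

Fix $0<\epsilon_-<\epsilon_+$ and $\gamma\in(\gamma_0(\epsilon_+),1)$, and put $\beta=1/(1-\gamma)$. By continuity, pick $\lambda\in(\epsilon_-,\epsilon_+)$ with $\gamma_0(\lambda)<\gamma$. For $\xi\sim\mathrm{Bernoulli}(q)$, let
$$\Lambda_0(s)=\log\mathbb E e^{s(q-\xi)}=sq+\log(1-q+qe^{-s}).$$
As $q\to0$, we have $\Lambda_0(\lambda)/q\to\lambda-1+e^{-\lambda}$ and $\Lambda_0'(\lambda)/q\to1-e^{-\lambda}$. Hence $\lambda\Lambda_0'(\lambda)/\Lambda_0(\lambda)\to1/(1-\gamma_0(\lambda))$, and we can fix $q\in(0,1/2]$ with
$$\lambda-\log(1-q)<\epsilon_+,\tag{1}$$
$$\Lambda_0'(\lambda)>q(1-e^{-\epsilon_-}),\tag{2}$$
$$\lambda\Lambda_0'(\lambda)<\beta\Lambda_0(\lambda).\tag{3}$$

Set $\Lambda(s)=\Lambda_0(s)-\eta s$. The ratio $\lambda\Lambda'(\lambda)/\Lambda(\lambda)$ is below $\beta$ at $\eta=0$, and it tends to infinity as $\eta\uparrow\Lambda_0(\lambda)/\lambda$. Choose $\eta$ in between so that it equals $\beta$. Put
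$$b=q-\eta\in(0,q),\qquad H(s)=\Lambda(s)/s^\beta,\qquad g_n=(nH(\lambda))^{1-\gamma}.$$
Thus $\Lambda(s)=\log\mathbb Ee^{s(b-\xi)}$.

**Lemma 3.1.** The function $\Lambda$ is superadditive on $[0,\infty)$, negative just to the right of $0$, and positive and increasing on $[\lambda,\infty)$. We have $H(s)<H(\lambda)$ for $s\ne\lambda$. If $\kappa>1$, $t\ge\lambda$ and $t'\ge\kappa t$, then $H(t')\le H(t)H(\kappa\lambda)/H(\lambda)$.

The construction uses small constants $\nu,\tau$, fixed in Appendix B, and a large constant $C_2$.

**Definition 3.2 (The instance).** Records lie in $[0,1)$. For each level $j\ge0$, let
$$m_j=(1+\tau)^j,\qquad M_j=\lceil C_1m_j\rceil,\qquad C_1=4/\Lambda(\lambda).$$
Let $N_j$ be the least power of two that is at least $C_2m_j$, and let $K_j=\lceil30N_j^2/\tau\rceil$. The *cells* of level $j$ are the $N_j$ dyadic intervals of length $1/N_j$. A *random set of level $j$* contains each cell independently with probability $q$.

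For $1\le M\le M_j$, the class $\Theta_{j,M}$ is a list of $\lceil2K_je^M\rceil$ independent random sets of level $j$. A member $h$ has amplitude and utility
$$a_h=a_{j,M}=\frac{m_j^{1-\gamma}}{m_j+M}\le m_j^{-\gamma},\qquad u(h,z)=a_h\big(b-\mathbf 1[z\in h]\big).$$
There is also a hypothesis $\perp$ with amplitude and utility zero. The domain is the simplex of probability vectors $\theta$ on the hypotheses, and
$$\ell(\theta;z)=b-\sum_h\theta_hu(h,z)\in[0,1].$$

Sampling $h\sim\theta$ preserves privacy and expected loss, so we may assume that algorithms output hypotheses. For a dataset of size $n$, write
$$X_h=\sum_i\big(b-\mathbf 1[z_i\in h]\big),\qquad U(h)=a_hX_h,\qquad V=\sup_hU(h).$$
The excess empirical loss of $h$ is $(V-U(h))/n$. Let $X^{(j)}$ denote the value of $X_h$ for a fresh random set of level $j$.

**Lemma 3.3.** For $C_2$ large enough, the classes can be chosen so that:

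1. For every class, dataset and $t\in\mathbb R$, the number of $h\in\Theta_{j,M}$ with $X_h>t$ is within $\tau\mu+K_j$ of $\mu=|\Theta_{j,M}|\Pr[X^{(j)}>t]$.
2. Every set $h$ has Lebesgue measure at least $q-\nu$.

Fix such a choice.

### 3.2 Our result

The key lemma holds for every dataset. The number $s_j$ in it is the inverse temperature at which level $j$ freezes.

**Lemma 3.4.** We have $V>0$. Let $s_j=m_j^{1-\gamma}/V$. There are constants $n_0$ and $c_1\in(0,1)$ such that:

1. For $y\ge0$, at most $15K_je^{s_jy}$ members of $\Theta_{j,M}$ have $X_h>V/a_{j,M}-y$.
2. If $n\ge n_0$, then $V\ge g_n/(1+\tau)^2$.
3. If $n\ge n_0$ and $s_j\ge(1+\tau)^2\lambda$, then at most $6K_j$ members of $\Theta_{j,M}$ have $U(h)>(1-c_1)V$.

**Theorem 3.5 (Phase transition).** Let $0<\epsilon_-<\epsilon_+$ and $\gamma_0(\epsilon_+)<\gamma<1$. There is $c>0$ such that the instance of Definition 3.2 satisfies, for all $n\ge1$,
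$$R(n,\epsilon_+,\delta)=O\Big(\frac{\log(2n/\delta)}n\Big)\qquad\text{for }0<\delta<1,\tag{4}$$
$$R(n,\epsilon,\delta)=\Theta\big(\min(1,(\epsilon n)^{-\gamma})\big)\qquad\text{for }0<\epsilon\le\epsilon_-,\ \ 0\le\delta\le c\max(\epsilon,1/n).\tag{5}$$
If $\gamma>1/2$, the same bounds hold for an affine $O(1)$-Lipschitz loss on a compact convex subset of $\ell_2$ with diameter $O(1)$.

Taking $\epsilon_+=1$, $\epsilon_-=0.99$ and $\gamma=1/2.39$ gives the following.

**Corollary 3.6.** There is a bounded convex ERM problem with this property. Let $n^*(\alpha,\epsilon)$ be the least $n$ with $R(n,\epsilon,c/n^2)\le\alpha$. For all sufficiently small $\alpha$ and all $\epsilon\le0.99$,
$$n^*(\alpha,1)=O\Big(\frac{\log(1/\alpha)}{\alpha}\Big),\qquad n^*(\alpha,\epsilon)=\Theta\Big(\frac1{\epsilon\,\alpha^{2.39}}\Big).$$

**Remark 3.7.** Infinite dimension is used only to handle all $n$ at once. Deleting the levels with $m_j>N^{1/\gamma}$ changes $R$ by at most $1/N$, because their utilities are within $1/N$ of that of $\perp$. For large $N$, this gives a finite-dimensional instance satisfying (4) and (5) for all $n\le N$. Its Euclidean version has dimension $O(N^{1/\gamma})$.

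## 4 Pure DP

**Theorem 4.1.** For every $\epsilon_+>0$ and $\gamma\in(1/2,1)$, there are $\epsilon_-\in(0,\epsilon_+)$ and an affine $O(1)$-Lipschitz loss on a compact convex subset of $\ell_2$ with diameter $O(1)$ such that (5) holds and
$$R(n,\epsilon_+,0)=O\Big(\frac{\log(2n)}n\Big).$$

Unlike in Theorem 3.5, the ratio $\epsilon_+/\epsilon_-$ may be large here.

## 5 Limits of the gap

We include the first bound only to calibrate the Euclidean example, and claim no novelty for it. It combines subsampling, generalization under DP, and the split of a convex loss into a linear and a nonnegative part used by Carmon et al. (2024).

**Proposition 5.1.** Let the loss be convex and $G$-Lipschitz on a closed convex subset of Hilbert space with diameter $C$. If $0<\epsilon\le1$ and $n\ge1+e^{\epsilon_0}m/\epsilon$, then
$$R(n,\epsilon,3\epsilon\delta)\le e^{\epsilon_0}\big(R(m,\epsilon_0,\delta)+GC/\sqrt m\big)+3\delta GC.$$

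So (4) and (5) cannot both hold in Hilbert space with $\gamma<1/2$. For general bounded losses they can, but some positive exponent always remains.

**Theorem 5.2.** For every $\epsilon_0>0$ there is $c>0$ with this property. Let $\ell$ take values in $[0,1]$. Suppose that for every $m\ge n_0$, some $(\epsilon_0,\delta)$-DP algorithm on $m$ records has expected excess empirical loss at most $\alpha$ on every dataset. Then, for all $n$ and $0<\epsilon\le1$,
$$R(n,\epsilon,3\epsilon\delta)=O\big(\alpha+\delta+(n_0/\epsilon n)^c\big).$$
The implied constant depends only on $\epsilon_0$.

## 6 Conclusion

For a fixed convex loss, the private minimax rate need not be a function of $n\epsilon$, even up to logarithmic factors. Lower bounds obtained by rescaling from $\epsilon=1$ can therefore be polynomially loose.

In Hilbert space, the worst exponent compatible with a near-$1/n$ rate at $\epsilon_+$ has infimum exactly $1/2$. For general bounded losses, we have shown only that this infimum is positive and at most $\gamma_0(\epsilon_+)$. We leave its value open.

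## References

- [TLB] Anonymous. Tight lower bounds for Differentially Private ERM. Manuscript under review.
- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS, 2014.
- W. Bednorz, R. Latała. On the boundedness of Bernoulli processes. *Annals of Mathematics*, 2014.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM J. Computing*, 2018. arXiv:1311.3158.
- D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.
- K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. NeurIPS, 2014.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 1981.
- D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019.
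- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Computing*, 2011.
- Y. T. Lee, D. Liu, Z. Lu. The power of sampling: dimension-free risk bounds in private ERM. arXiv:2105.13637, 2024 version.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- Y.-X. Wang, J. Lei, S. Fienberg. Learning with differential privacy: stability, learnability and the sufficiency and necessity of ERM principle. *JMLR*, 2016.

## A Additional background knowledge

**Group privacy.** An $(\epsilon,\delta)$-DP algorithm is $(r\epsilon,re^{r\epsilon}\delta)$-DP with respect to replacing $r$ records.

**Exponential mechanism.** Suppose $J$ candidates have scores of sensitivity $a$. Sampling with probability proportional to $\exp(\epsilon\cdot\text{score}/2a)$ is $\epsilon$-DP. It loses more than $(2a/\epsilon)(\log J+y)$ in score with probability at most $e^{-y}$.

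**Expectations.** If $\mathcal A$ is $(\epsilon,\delta)$-DP and $0\le f\le a$, then $\mathbb Ef(\mathcal A(\mathcal D))\le e^\epsilon\mathbb Ef(\mathcal A(\mathcal D'))+\delta a$ for neighboring datasets. For i.i.d. records and an independent copy $z'$, swapping $z_i$ with $z'$ gives
$$\mathbb Ef(\mathcal A(\mathcal D),z')\le e^\epsilon\,\mathbb Ef(\mathcal A(\mathcal D),z_i)+\delta a.\tag{6}$$

**Bernoulli theorem** (Bednorz and Latała, 2014, Theorem 1.1). For bounded $T\subset\mathbb R^N$, let $b(T)$ and $g(T)$ be the expected supremum over $T$ of the inner product with a Rademacher vector and a standard Gaussian vector, respectively. Then $T\subset T_1+T_2$, where $\sup_{t\in T_1}\|t\|_1\le L_0b(T)$ and $g(T_2)\le L_0b(T)$. The constant $L_0$ is universal.

## B Choice of constants

By (2), $b-e^{-\epsilon_-}q<\Lambda'(\lambda)$. Choose $\vartheta\in(0,1)$ with $b-e^{-\epsilon_-}q<\vartheta^2\Lambda'(\lambda)$, and put $s_+=\lambda\vartheta^{1/(\beta-1)}<\lambda$.

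By Lemma 3.1, choose $s_-\in(0,s_+)$ with $\Lambda(s_-)<0$. Also choose $\kappa_0\in(0,1)$ with $H<\kappa_0H(\lambda)$ on $[s_-,s_+]$. Then choose $\nu\in(0,q/2)$ so small that
$$b-e^{-\epsilon_-}(q-\nu)\le\vartheta^2\Lambda'(\lambda),\tag{7}$$
$$\Lambda(s_-)+2\nu s_-\le0,\qquad \Lambda(s)+2\nu s\le\kappa_0H(\lambda)s^\beta\quad\text{on }[s_-,s_+].\tag{8}$$

Put $\vartheta'=\gamma+\kappa_0(1-\gamma)<1$. Finally, using (1), choose $\tau\in(0,1/2]$ with
$$(1+\tau)^2\max(\vartheta,\vartheta')<1,\tag{9}$$
$$5\tau+(1+\tau)^3\lambda-\log(1-q)+\log\tfrac{1+\tau}{1-\tau}\le\epsilon_+.\tag{10}$$

## C Omitted proofs

### C.1 Proof of Lemma 3.1

The function $\Lambda$ is convex, with $\Lambda(0)=0$, $\Lambda'(0)=-\eta$ and $\Lambda(\lambda)>0$. This gives the first sentence of the lemma.

Let $p_s=qe^{-s}/(1-q+qe^{-s})$, which is decreasing and at most $1/2$. Then $\Lambda_0''=p_s(1-p_s)$, so
$$s\Lambda_0'''/\Lambda_0''=-s(1-2p_s)$$
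is strictly decreasing.

Suppose $F(0)=0$, $F'>0$ on $(0,\infty)$, and $sF''/F'$ is strictly decreasing. Then $sF'/F$ is strictly decreasing, by the monotone form of l'Hôpital's rule. Applying this to $\Lambda_0'$ and then to $\Lambda_0$ shows that $s\Lambda_0'/\Lambda_0$ is strictly decreasing. It exceeds $1$ by strict convexity.

The function $f(s)=\Lambda_0(s)/s$ is increasing. On the half-line where $\Lambda>0$,
$$\frac{s\Lambda'}{\Lambda}=1+\Big(\frac{s\Lambda_0'}{\Lambda_0}-1\Big)\frac f{f-\eta}.$$
This is strictly decreasing, and it equals $\beta$ at $\lambda$. So $\log H(e^x)$ is strictly concave there, with its maximum at $x=\log\lambda$. Both claims about $H$ follow. ∎

### C.2 Proof of Lemma 3.3

Identify sets of level $j$ with points of $\{0,1\}^{N_j}$. Each event $\{X_h>t\}$ is a halfspace. By the Sauer–Shelah lemma, there are at most $(2^{N_j}+1)^{N_j+1}\le e^{3N_j^2}$ distinct such events.

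For one event and one class, Bernstein's inequality bounds the failure probability of item 1 by $2e^{-\tau K_j/3}\le2e^{-10N_j^2}$. For one set, Hoeffding's inequality bounds the failure probability of item 2 by $e^{-2\nu^2N_j}$. The total failure probability is therefore at most
$$\sum_jM_j\Big(2e^{-7N_j^2}+3K_je^{M_j-2\nu^2N_j}\Big).$$
Since $M_j\le(C_1+1)N_j/C_2$ and $N_j\ge C_2(1+\tau)^j$, this tends to $0$ as $C_2\to\infty$. ∎

### C.3 Proof of Lemma 3.4

Item 1 of Lemma 3.3 and $\tau\le1/2$ give two facts:
$$\#\{h\in\Theta_{j,M}:X_h>t\}\le5K_je^M\Pr[X^{(j)}>t]+K_j,\tag{11}$$
$$\text{if this count is zero, then }\Pr[X^{(j)}>t]\le e^{-M}.\tag{12}$$

A random set avoids all the records with probability at least $(1-q)^n>e^{-n}$. By (12), every class with $M\ge n$ therefore contains a set with the largest possible value $X_h=nb$. In particular, $V>0$.

**Item 1.** No member of $\Theta_{j,M}$ has $X_h>V/a_{j,M}=(m_j+M)/s_j$. Applying (12) with $M=\lfloor x\rfloor$ gives
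$$\Pr[s_jX^{(j)}>m_j+x]\le e^{1-x}\qquad\text{for all real }x\le M_j.\tag{13}$$
For $x<1$ this bound is trivial. Take $x=M-s_jy$ and use (11).

**A moment bound.** Let $w_c$ be the number of records in cell $c$, and put
$$\Psi_j(s)=\log\mathbb Ee^{sX^{(j)}}=\sum_{c\text{ of level }j}\Lambda(sw_c).$$
The partitions are nested, so superadditivity gives
$$\Psi_i(s)\ge\Psi_j(s)\ge n\Lambda(s)\qquad(i\le j).\tag{14}$$

Suppose $M_j\ge n$. Then $\Theta_{j,M_j}$ contains a set with $X_h=nb$, so $s_jX^{(j)}\le m_j+M_j$ always. By (12), $\Pr[s_jX^{(j)}>m_j+M]\le e^{-M}$ for integers $0\le M\le M_j$. Summing over unit intervals,
$$\mathbb Ee^{s_jX^{(j)}}\le\sum_{M=1}^{M_j}e^{m_j+M}e^{-(M-1)}.$$
Hence
$$\Psi_j(s_j)\le m_j+1+\log M_j\qquad\text{whenever }M_j\ge n.\tag{15}$$

**Item 2.** Let $i$ be the last level with $m_i\le n\Lambda(\lambda)/(1+\tau)$. Then $m_i>n\Lambda(\lambda)/(1+\tau)^2$, so $M_i\ge n$. For large $n$, (14) and (15) give
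$$n\Lambda(s_i)\le m_i+1+\log M_i\le n\Lambda(\lambda).$$
Thus $s_i\le\lambda$, and $V\ge m_i^{1-\gamma}/\lambda\ge g_n/(1+\tau)^2$.

**Item 3.** Let $i'$ be the first level with $s_{i'}>\lambda$. Then $i'>i$, so $M_{i'}\ge n$. Also $s_{i'}\le(1+\tau)\lambda$, so $s_j\ge(1+\tau)s_{i'}$ and $j>i'$.

Put $\kappa_1=H((1+\tau)\lambda)/H(\lambda)<1$. For every integer $w\ge1$, Lemma 3.1 gives
$$\Lambda(s_jw)\le\kappa_1(s_j/s_{i'})^\beta\Lambda(s_{i'}w)=\kappa_1\frac{m_j}{m_{i'}}\Lambda(s_{i'}w).$$
Sum over the cells of level $i'$, and use (14) and (15). For large $n$,
$$\Psi_j(s_j)\le\Psi_{i'}(s_j)\le\kappa_1\frac{m_j}{m_{i'}}\big(m_{i'}+1+\log M_{i'}\big)\le\kappa_2m_j,\qquad\kappa_2=\frac{1+\kappa_1}2 .$$

Markov's inequality now gives $\Pr[s_jX^{(j)}>\kappa_2m_j+M]\le e^{-M}$. By (11), all but $6K_j$ members of the class satisfy
$$U(h)\le V\,\frac{\kappa_2m_j+M}{m_j+M}\le V\Big(1-\frac{1-\kappa_2}{C_1+2}\Big).$$
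Take $c_1=(1-\kappa_2)/(C_1+2)$. ∎

### C.4 Proof of Theorem 3.5: the fast rate (4)

We may assume that $n$ is larger than a constant. Levels with $m_j>n^{1/\gamma}$ have $U(h)<1<V$, so we discard them. This leaves $\mathrm{poly}(n)$ classes. Let $K=\mathrm{poly}(n)$ be the largest remaining $K_j$, and put
$$B=K/\tau,\qquad k=\lceil nB\rceil,\qquad s=(1+\tau)^3\lambda,\qquad\Delta=C_3\log(2n/\delta),$$
with $C_3$ a large constant. Let $\varphi(x)=\min(1,e^{sx})$.

**Algorithm 1.**

1. Release $\hat V=V+\mathrm{Lap}(1/\tau)$.
2. Choose a class $\Theta=\Theta_{j,M}$ by the $\tau$-DP exponential mechanism with score $\max_{h\in\Theta}U(h)$. Put $a=a_{j,M}$ and $t=(\hat V-4\Delta)/a$.
3. Draw $h_1$ from $\Theta\cup\{\perp\}$, giving $h$ the weight $\varphi(X_h-t)$ and $\perp$ the weight $B$.
4. Let $x_*$ be the $k$-th largest $X_h$ in $\Theta$, or $-n$ if $|\Theta|<k$. Draw $h_2$, giving $h$ the weight $v(h)=(e^{\tau(X_h-x_*)/2}-1)_+$ and $\perp$ the weight $2k/\delta$.
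5. Output one of $\perp,h_1,h_2$ by the $\tau$-DP exponential mechanism with score $U$.

**Privacy.** Replacing a record changes each $X_h$, and hence each $U(h)$ and $V$, by at most $1$. So steps 1, 2 and 5 are each $\tau$-DP. For steps 3 and 4, fix $\Theta$ and $t$, and let primes refer to a neighboring dataset.

*Step 3.* Each weight changes by a factor of at most $e^s$. Let $Z$ be the total weight, and put
$$\bar Z=B+|\Theta|\,\mathbb E\varphi(X^{(j)}-t).$$
We have $\varphi(x)=\int_0^1\mathbf 1[x>s^{-1}\log y]\,dy$. Integrating item 1 of Lemma 3.3 and using $K_j\le\tau B$ gives $|Z-\bar Z|\le\tau\bar Z$.

Let $E$ be the event that the fresh random set misses the new record. It has probability $1-q$. On $E$, the replacement does not decrease $X^{(j)}$. Also, conditioning on $E$ stochastically increases $X^{(j)}$. Hence $\bar Z'\ge(1-q)\bar Z$, and likewise with the datasets exchanged. So step 3 is DP with parameter
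$$s-\log(1-q)+\log\tfrac{1+\tau}{1-\tau}.$$

*Step 4.* Each difference $X_h-x_*$ changes by at most $2$, and at most $k$ members have positive weight. So every set $E$ of outcomes satisfies
$$v(E)\le e^\tau v'(E)+(e^\tau-1)k.$$
Since $\perp$ has the fixed weight $2k/\delta\ge k$, the total weights satisfy $Z'\le e^\tau Z$. Therefore $v(E)/Z\le e^{2\tau}v'(E)/Z'+\delta$, and step 4 is $(2\tau,\delta)$-DP.

By composition and (10), Algorithm 1 is $(\epsilon_+,\delta)$-DP.

**Accuracy.** We show that $\mathbb E[V-U(\text{output})]=O(\Delta)$. Step 5 loses $O(1)$ in expectation. Since $V-U\le n$, events of probability $O(1/n)$ also cost $O(1)$. If $V<5\Delta/c_1$, the candidate $\perp$ suffices, so assume otherwise.

With probability $1-O(1/n)$, we have $|\hat V-V|\le\Delta$ and $\max_\Theta U\ge V-\Delta$. In that case
$$(1-c_1)V\le V-5\Delta\le at\le V-3\Delta.$$

*Case 1: fewer than $k$ members have $X_h>t$.* Then $x_*\le t$, and
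$$X_{\max}:=\max_\Theta X_h\ge t+2\Delta/a\ge x_*+2\Delta.$$
In step 4, compare weights with that of a maximizer. The relative weight of $\perp$ is at most $(4k/\delta)e^{-\tau\Delta}$. The members with $X_h\le X_{\max}-\Delta$ have total relative weight at most $2ke^{-\tau\Delta/2}$. Both are $O(1/n)$. So $U(h_2)\ge V-2\Delta$ with probability $1-O(1/n)$.

*Case 2: at least $k$ members have $X_h>t$.* Since $k>6K_j$, item 3 of Lemma 3.4 forces $s_j<(1+\tau)^2\lambda$. Thus $s-s_j\ge\tau\lambda$.

The total weight in step 3 is at least $k$, so $\perp$ has probability at most $1/n$. We have $t\ge V/a-5\Delta/a$. By item 1 of Lemma 3.4, the members with $X_h\le t-y$ have total weight at most
$$\sum_{r\ge0}e^{-s(y+r)}\cdot15Ke^{s_j(y+r+1+5\Delta/a)}=O\big(Ke^{5s\Delta/a-\tau\lambda y}\big).$$
This is at most $K\le k/n$ for some $y=O(\Delta/a)$. So, with probability $1-O(1/n)$,
$$U(h_1)\ge a(t-y)=V-O(\Delta).$$

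Dividing by $n$ proves (4). ∎

### C.5 Proof of Theorem 3.5: the slow rate (5)

**Lower bound at $\epsilon_-$.** Let $n$ be large, and draw the records independently and uniformly from $[0,1)$. Let $h$ be the output of an $(\epsilon_-,\delta)$-DP algorithm. Put
$$a_*=\frac{g_n}{\vartheta n\Lambda'(\lambda)}=\Theta(n^{-\gamma}).$$
Call a hypothesis *light* if its amplitude is at most $a_*$, and *heavy* otherwise.

*Light hypotheses are limited by privacy.* Apply (6) to $f(h,z)=a_h\mathbf 1[h\text{ light}]\mathbf 1[z\in h]$. Every set has measure at least $q-\nu$, so
$$\mathbb Ef(h,z_i)\ge e^{-\epsilon_-}(q-\nu)\,\mathbb E\big[a_h\mathbf 1[h\text{ light}]\big]-\delta a_*.$$
With (7), this gives
$$\mathbb E\big[U(h)\mathbf 1[h\text{ light}]\big]\le\vartheta g_n\Pr[h\text{ light}]+O(\delta g_n).\tag{16}$$

*Heavy hypotheses are too few to be lucky.* Fix a heavy class $\Theta_{j,M}$, and put $T=g_n/a_{j,M}<\vartheta n\Lambda'(\lambda)$. Define $s$ by
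$$T=n\beta H(\lambda)s^{\beta-1}.$$
Since $\Lambda'(\lambda)=\beta H(\lambda)\lambda^{\beta-1}$, we have $s<s_+$. Also $nH(\lambda)s^\beta=(1-\gamma)sT$.

Let $r=m_j^{1-\gamma}/g_n$. Then $m_j=nH(\lambda)r^\beta$ and $rT=m_j+M$. The concave function $x\mapsto xT-nH(\lambda)x^\beta$ is largest at $s$, so
$$M=rT-nH(\lambda)r^\beta\le\gamma sT.\tag{17}$$

For a fixed set $h'$ of measure at least $q-\nu$ and any $x>0$, concavity of the logarithm gives
$$\log\mathbb E_ze^{x(b-\mathbf 1[z\in h'])}\le\Lambda(x)+2\nu x.$$
Take $x=\max(s,s_-)$. By (8), $n(\Lambda(x)+2\nu x)\le\kappa_0(1-\gamma)xT$. Markov's inequality and (17) give, for $y\ge0$,
$$\Pr[X_{h'}>\vartheta'T+y/s_-]\le e^{-\gamma xT-y}\le e^{-M-y}.$$

Heavy classes have $m_j\le a_*^{-1/\gamma}=O(n)$. So there are $\mathrm{poly}(n)$ of them, each of size at most $\mathrm{poly}(n)\,e^M$. A union bound with $y=O(\log n)$ shows that, with probability at least $1-1/n$, all heavy hypotheses have $U\le\vartheta'g_n+O(\log n)$.

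Combining this with (16),
$$\mathbb EU(h)\le\max(\vartheta,\vartheta')\,g_n+O(\delta g_n+\log n).$$
Compare with item 2 of Lemma 3.4, using (9). For $n$ above a constant and $\delta$ below a constant,
$$\mathbb E[V-U(h)]=\Omega(n^{1-\gamma}).\tag{18}$$

**Lower bound for all $\epsilon\le\epsilon_-$ and all $n$.** Let $r=\lfloor\epsilon_-/\epsilon\rfloor$ and $m=\lfloor n/r\rfloor$.

Suppose first that $m$ exceeds a large constant. Repeat each of $m$ records $r$ times, and pad with fewer than $r$ copies of $0$. An $(\epsilon,\delta)$-DP algorithm then yields an $(\epsilon_-,re^{\epsilon_-}\delta)$-DP algorithm on $m$ records. Since $r\le\min(n,\epsilon_-/\epsilon)$, we have $r\delta=O(c)$. Padding changes each $U(h)$ by at most $r$. By (18), the excess loss is at least
$$\frac{r\,(\Omega(m^{1-\gamma})-2)}n=\Omega((\epsilon n)^{-\gamma}).$$

Otherwise, $\epsilon n\le C_4$ for a constant $C_4$. Use $n$ copies of one uniform record $z$, and let $\bar a$ be the largest amplitude. By (12), a class of amplitude $\bar a$ contains a set that avoids $z$. So the optimal utility per record is $\bar ab$.

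As a function of $z$, the algorithm is $(C_4,O(c))$-DP. By (6), its expected utility per record is at most
$$\bar a\big(b-e^{-C_4}(q-\nu)\big)_++O(c).$$
For small $c$, the excess loss is $\Omega(1)$.

**Upper bound.** If $\epsilon n<1$, the bound $1$ is trivial. Otherwise, discard the levels with $m_j>\epsilon n$. This costs at most $(\epsilon n)^{-\gamma}$, because $\perp$ remains.

Choose $\perp$ or a remaining level by the $(\epsilon/2)$-DP exponential mechanism, scoring each level by its best $U$. This costs $O(\log(2\epsilon n)/\epsilon n)$. Level $j$ has $e^{O(m_j)}$ members, with sensitivity at most $m_j^{-\gamma}$. Choosing one with the remaining budget costs
$$O(m_j^{1-\gamma}/\epsilon n)=O((\epsilon n)^{-\gamma}).$$
This algorithm has $\delta=0$. ∎

### C.6 Proof of Theorem 3.5: the Euclidean version

Let $\gamma>1/2$ and $\omega_j=m_j^{(1/2-\gamma)/2}$, so that $\sum_j\omega_j^2<\infty$. Index the coordinates of $\ell_2$ by pairs $(j,c)$, where $c$ is a cell of level $j$. Put $x_z(j,c)=\omega_j\mathbf 1[z\in c]$. For $h$ of level $j$, put
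$$v_h(j,c)=\frac{a_h}{\omega_j}\big(b-\mathbf 1[c\subset h]\big),$$
with all other coordinates zero. Let $v_\perp=0$. Then
$$\langle v_h,x_z\rangle=u(h,z),\qquad\|x_z\|=O(1),\qquad\|v_h\|\le m_j^{-\gamma}\sqrt{N_j}/\omega_j=O(\omega_j).$$

Each level is finite and $\omega_j\to0$. So the mixtures $\sum_h\theta_hv_h$ form a compact convex set. Use this set as the domain, with loss $b-\langle\cdot,x_z\rangle$. Points of the domain and mixtures can be converted into each other by post-processing, using a measurable selection. Hence $R$ is unchanged. ∎

### C.7 Proof of Theorem 4.1

Here $\beta>2$. Take $q=1/2$ and $\lambda$ small. Condition (3) holds because $\lambda\Lambda_0'(\lambda)/\Lambda_0(\lambda)\to2$ as $\lambda\to0$. Moreover,
$$(\beta-1)\Lambda(\lambda)=\lambda\Lambda_0'(\lambda)-\Lambda_0(\lambda)\sim\lambda^2/8,$$
so $H(\lambda)\to\infty$ as $\lambda\to0$. Put $s=\epsilon_+/4$, and fix $\lambda$ with
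$$H(\lambda)\ge2\cdot4^\beta(s/2)^{1-\beta}.$$
Then choose $\epsilon_-<\epsilon_+$ small enough for (2).

Conditions (1) and (10) were used only for Algorithm 1, so we drop them. Lemma 3.4, the bound (5) and the Euclidean version remain valid.

Let $n$ be large. Item 2 of Lemma 3.4 gives $V^\beta\ge nH(\lambda)/4^\beta$. Every hypothesis at a level with $s_j\ge s/2$ therefore satisfies
$$U(h)\le nm_j^{-\gamma}=V\cdot\frac{n\,s_j^{1-\beta}}{V^\beta}\le\frac V2.$$

Discard the levels with $m_j>n^{1/\gamma}$, and let $K$ be as in C.4. Choose a class by the $(\epsilon_+/2)$-DP exponential mechanism. Then draw $h$ from it with weight $e^{sX_h}$, which is $2s$-DP. The whole algorithm is $\epsilon_+$-DP.

With probability at least $1-1/n$, the chosen class has $\max U\ge V-\Delta>V/2$, where $\Delta=O(\log n)$. So $s_j<s/2$. Let $a$ be its amplitude. The largest weight is at least $e^{s(V-\Delta)/a}$. By item 1 of Lemma 3.4, the members with $X_h\le V/a-y$ have total weight $O(Ke^{sV/a-sy/2})$.

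For some $y=O(\log(n)/a)$, these members are drawn with probability at most $1/n$. Hence $\mathbb E[V-U(h)]=O(\log n)$. ∎

### C.8 Proof of Proposition 5.1

**Subsampling.** Run an $(\epsilon_0,\delta)$-DP algorithm $\mathcal A$ on $m$ independent draws from the empirical distribution $P$ of $\mathcal D$. The excess empirical loss on $\mathcal D$ is then the excess population loss under $P$.

A given record is drawn $Y\sim\mathrm{Bin}(m,1/n)$ times. Let $p_0$ be the probability of an event conditional on $Y=0$. It is the same for two datasets that differ in that record.

By group privacy, the event has probability at most $p_0\,\mathbb Ee^{\epsilon_0Y}+\delta\,\mathbb E[Ye^{\epsilon_0Y}]$ on one dataset. It has probability at least $p_0\Pr[Y=0]$ on the other. If $n\ge1+e^{\epsilon_0}m/\epsilon$, then
$$\frac{\mathbb Ee^{\epsilon_0Y}}{\Pr[Y=0]}=\Big(1+\frac{e^{\epsilon_0}}{n-1}\Big)^m\le e^\epsilon,\qquad\mathbb E[Ye^{\epsilon_0Y}]\le\epsilon e^\epsilon\le3\epsilon.$$
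So the subsampled algorithm is $(\epsilon,3\epsilon\delta)$-DP.

**Accuracy.** Let $\theta^*$ minimize the population loss $L_P$. Choose subgradients $g_z$ at $\theta^*$, of norm at most $G$, whose mean $\bar g$ satisfies $\langle\bar g,\theta-\theta^*\rangle\ge0$ on the domain. Then
$$f(\theta,z)=\ell(\theta;z)-\ell(\theta^*;z)-\langle g_z-\bar g,\theta-\theta^*\rangle\in[0,3GC].$$
The mean of $f(\theta,\cdot)$ under $P$ is $L_P(\theta)-L_P(\theta^*)$. If $\mathcal A$ has excess empirical loss $\alpha$, the sample mean of $f$ at its output has expectation at most $\alpha+GC/\sqrt m$. Apply (6). ∎

### C.9 Proof of Theorem 5.2

By the subsampling argument in C.8, it suffices to bound the excess population loss under a finitely supported $P$. For a sample $S$, let $F(S)=\inf_\theta\sum_{z\in S}\ell(\theta;z)$. Put
$$\Gamma(m)=\inf_\theta L_P(\theta)-\frac1m\mathbb EF(S),\qquad S\sim P^m.$$
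Then $0\le\Gamma\le1$. Averaging over subsamples shows that $\Gamma$ is nonincreasing.

Let $\theta$ be the output of the given algorithm on $m\ge n_0$ randomly permuted records. Write $\chi=\mathbb E[L_P(\theta)-L(\theta;S)]$ for its generalization gap. Then
$$0\le\mathbb EL_P(\theta)-\inf L_P\le\chi+\alpha-\Gamma(m).\tag{19}$$

**Claim.** There is $k=k(\epsilon_0)$ such that, whenever $4k$ divides $m$,
$$\chi\le O\big(\Gamma(m/4)-\Gamma(2m)+\alpha+\delta+m^{-1/3}\big).\tag{20}$$

*Proof.* We may assume $\chi\ge0$. Draw a sample $Z$ of $m'=m+m/k$ records, arranged in blocks of $k+1$. Obtain $S$ by removing one uniformly random record from each block. Put
$$\zeta_i=\mathbf 1[i\text{ removed}]-\tfrac1{k+1},\qquad y_\theta=(\ell(\theta;z_i))_{i\le m'},\qquad\rho(\theta)=\sum_iy_{\theta,i}-F(Z).$$
The removed records are independent of the output. Using also the monotonicity of $\Gamma$,
$$\mathbb E\langle\zeta,y_\theta\rangle=\frac{m\chi}{k+1},\qquad\mathbb E\rho(\theta)\le2m\alpha+\frac{m\chi}k.\tag{21}$$

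For a Rademacher vector $\sigma$, define
$$W=\mathbb E_\sigma\sup_{\theta'}\big(\langle\sigma,y_{\theta'}\rangle-\rho(\theta')\big)=F(Z)-2\,\mathbb E_\sigma F\big((z_i)_{i:\sigma_i=-1}\big).$$
Let $Y\sim\mathrm{Bin}(m',1/2)$. Since $\Pr[Y<m/4]\le e^{-m/8}$,
$$\mathbb EW=2\,\mathbb E[Y\Gamma(Y)]-m'\Gamma(m')\le2m\big(\Gamma(m/4)-\Gamma(2m)\big)+2.\tag{22}$$

Fix $Z$. For $r=1,2,4,\dots$, up to the first power of two above $m'$, let $T_r=\{y_{\theta'}:\rho(\theta')\le r\}$. Then $b(T_r)\le W+r$. The Bernoulli theorem splits each $y\in T_r$ as $y^1+y^2$, where $\|y^1\|_1\le L_0(W+r)$ and the set of second parts has Gaussian width at most $L_0(W+r)$.

Clip $y^2$ to $[0,1]^{m'}$, and redefine $y^1=y-y^2$. This does not increase $\|y^1\|_1$. By the Sudakov–Fernique inequality, it does not increase the Gaussian width either. Now $|y^1_i|\le1$.

Split $y_\theta$ using the least $r\ge\rho(\theta)$, so that $r\le2\rho(\theta)+1$. The split depends only on $Z$ and $\theta$. Measurability can be ensured by rounding losses to an arbitrarily fine grid.

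*The first part.* Changing the removed record of one block replaces one input record. So privacy gives
$$\mathbb E\big[|y^1_i|\;\big|\;Z,\ i\text{ removed}\big]\le e^{\epsilon_0}\mathbb E\big[|y^1_i|\;\big|\;Z\big]+\delta.$$
Hence
$$\mathbb E\langle\zeta,y^1\rangle\le\frac{(e^{\epsilon_0}+1)\,\mathbb E\|y^1\|_1+2m\delta}{k+1}.$$

*The second part.* Let $\mu_k$ be the expected maximum of $k+1$ standard Gaussians. Realize each removed index as the location of the largest Gaussian in its block. Given these locations, the Gaussian vector has mean $\mu_k\frac{k+1}k\zeta$.

Let $Q_r$ be the supremum of $\langle\zeta,y^2\rangle$ over the second parts of $T_r$. By Jensen's inequality,
$$\mathbb E[Q_r\mid Z]\le L_0(W+r)/\mu_k.$$
Changing one block's removed index changes $Q_r$ by at most $1$, and there are $O(\log m)$ values of $r$. So the bounded differences inequality gives
$$\mathbb E\max_r\big(Q_r-\mathbb E[Q_r\mid Z]\big)=O(m^{2/3}).$$

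Since $\mu_k\to\infty$, we can fix $k$ with $L_0\big(\frac{e^{\epsilon_0}+1}{k+1}+\frac1{\mu_k}\big)\le\frac18$. Adding the two parts,
$$\frac{m\chi}{k+1}\le\frac18\,\mathbb E\big[W+2\rho(\theta)+1\big]+O(m\delta+m^{2/3}).$$
Substitute (21) and (22). The resulting term $m\chi/4k$ is at most half of the left side, and (20) follows.

**Iteration.** Let $n_i=8^ikn_0$, and apply (19) and (20) with $m=4n_i$. For a constant $A=A(\epsilon_0)$,
$$\Gamma(n_{i+1})\le\Gamma(4n_i)\le A\big(\Gamma(n_i)-\Gamma(n_{i+1})+\alpha+\delta+2^{-i}\big).$$
Rearranging,
$$\Gamma(n_{i+1})\le\frac A{A+1}\Gamma(n_i)+\alpha+\delta+2^{-i}.$$
Hence $\Gamma(n_i)=O(\alpha+\delta+8^{-ci})$ for some $c\in(0,1/3)$. By (19) and (20), the excess population loss at sample size $4n_i$ obeys the same bound.

Take the largest $i$ with $n\ge1+4e^{\epsilon_0}n_i/\epsilon$, and subsample as in C.8. If no such $i$ exists, then $\epsilon n=O(n_0)$ and the theorem is trivial. ∎
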